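# EFFICIENT DISTRIBUTION-FREE PREDICTION OF A SMALL AREA PROPORTION IN THE MIXED LOGISTIC MODEL WITH CONTINUOUS COVARIATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical best prediction is studied in the mixed logistic model with a completely unknown random effect distribution. There are $m$ independent areas with sample sizes at most $n$, where $n\ge2$ is attained with positive probability. The covariates are bounded and vary within areas, and their linear predictors have a suitably regular density. Consider a given area whose linear predictors are distinct and interior to the range of the design. We show that its proportion can be predicted with an excess mean squared error (MSE) of $V/m+o(m^{-1})$ if $n\ge3$. The constant is asymptotically minimax, and the predictor needs no numerical integration. If $n=2$, the minimax excess has exact order $m^{-1}\log\log m$. For the mean success probability of the area the threshold is $n=5$. We find the exact orders below that threshold, and the exact order for the proportion when the excess is averaged over interior covariates. In all cases the MSE has an estimator with bias $o(m^{-1})$. No moment, tail or smoothness condition is placed on the random effects.

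*Key words and phrases:* Divided differences, empirical best predictor, minimax regret, mixed logistic model, MSE, semiparametric efficiency.

## 1. Introduction

A survey that is large at the national level may contain only a few respondents from a given district. The proportion of the district with some attribute is then predicted from a model that links the districts through covariates and random effects. For binary responses, the frequentist theory of such predictions is due to Jiang and Lahiri (2001). Assuming normal random effects, they showed that the empirical best predictor (EBP) has an MSE exceeding that of the best predictor (BP) by a term of order $m^{-1}$, where $m$ is the number of areas. They evaluated this term and, following Prasad and Rao (1990), estimated the MSE with bias $o(m^{-1})$.

Jiang and Lahiri observed that the normal family could be replaced by another, but that their predictor needs some parametric family. The shape of the random effect distribution enters the BP, so a wrong family generally leaves an error that does not decrease with $m$. The distribution-free MSE theories of Lahiri and Rao (1995) and Hall and Maiti (2006) do not remove this error, since they concern linear predictors in linear models.

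There are reasons to expect that a theory of order $m^{-1}$ is impossible without a parametric family. In the absence of covariates, the BP of a binomial probability is not even identified (Robbins (1956); see also Ignatiadis and Wager (2022)). In the normal and Poisson sequence models it is identified, but the minimax excess MSE is larger than $m^{-1}$ by logarithmic factors (Polyanskiy and Wu (2021)). Zhang and Volgushev (2026) obtain parametric rates in those models when the mixing distribution has finite support.

For binary regression, Butler and Louis (1997) give conditions for identification and consistency. Li *et al.* (2026) estimate the marginal success curve of a logistic mixture at the parametric rate up to logarithmic factors, under tail conditions. The work closest to ours in purpose is Marino *et al.* (2019), who base an EBP on the nonparametric maximum likelihood estimator. Their MSE expansion treats the fitted mixture as a model of finite dimension.

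In this paper we determine when the theory of order $m^{-1}$ holds for an arbitrary random effect distribution. Write $H(t)=e^t/(1+e^t)$.

*Model.* (i) The designs $(n_i,x_{i1},\dots,x_{in_i})$, $i=1,\dots,m$, are iid, with $x_{ij}\in R^p$ and $1\le n_i\le n$. The area of interest, labelled $0$, has $N_0$ units with given covariates $X_0=(x_{01},\dots,x_{0N_0})$. Its first $k$ units are sampled, where $1\le k<N_0$.

(ii) The effects $\alpha_0,\dots,\alpha_m$ are iid with an unknown distribution $G$ and are independent of the designs. The intercept is absorbed in $G$.

(iii) Given the designs and the effects, the $y_{ij}$ are independent Bernoulli variables with means $p_{ij}=H(x_{ij}^\top\beta+\alpha_i)$.

Let $w_1,\dots,w_{N_0}$ be positive weights with sum one. We consider the *proportion* and the *mean probability* of area $0$, and distinguish them by an index $r$:

$$h=\sum_{l=1}^{N_0}w_ly_{0l}\quad(r=1),\qquad\qquad h=\sum_{l=1}^{N_0}w_lp_{0l}\quad(r=2). \tag{1.1}$$

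Put $\theta=(\beta,G)$ and $y_0=(y_{01},\dots,y_{0k})$. The BP is $E(h\mid y_0)$, and we denote its MSE by $D(\theta)$. The excess MSE, or regret, of a predictor $\delta$ is

$$R(\delta,\theta)=\mathrm{MSE}(\delta)-D(\theta)=E\{\delta-E(h\mid y_0)\}^2. \tag{1.2}$$

Suppose that the size $n$ occurs with positive probability, that the covariates vary continuously within areas, and that the linear predictors of area $0$ are distinct and interior. Section 3 states these conditions precisely. We prove that $m$ times the minimax regret then has the following exact order.

| Target | $n=2$ | $n=3$ | $n=4$ | $n\ge5$ |
|---|---|---|---|---|
| Proportion | $\log\log m$ | $1$ | $1$ | $1$ |
| Mean probability | $(\log m)^2$ | $\log m$ | $\log\log m$ | $1$ |

Wherever the entry is $1$, our predictor also attains the minimax constant. Thus three observations in a positive fraction of the areas are enough to predict a given proportion at the rate that Jiang and Lahiri obtained under normality.

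Section 2 expresses the BP through the marginal success curve and defines the EBP. Section 3 explains the thresholds: each further observation in an area adds one half of a derivative to the information norm for that curve. Section 4 gives the MSE expansion and the minimax theorems, including the rate when $X_0$ is averaged out. Section 5 treats estimation of the MSE. A discussion follows in Section 6, and all proofs are in Section 7.

## 2. A distribution-free empirical best predictor

Put $u=e^\alpha$ and $v=\exp(-x^\top\beta)$, so that $H(x^\top\beta+\alpha)=u/(u+v)$. The marginal success curve is

$$F(v)=\int\frac{e^\alpha}{e^\alpha+v}\,dG(\alpha). \tag{2.1}$$

For every $G$, it is analytic and bounded by one in the half-plane $\operatorname{Re}v>0$.

Let $f[v_1,\dots,v_j]$ denote the divided difference of a smooth function $f$, with derivatives used at repeated arguments. For $z\in\{0,1\}^j$ with $s=\sum z_l$, define

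$$T_zf=(-1)^{j-s}\Big(\prod_{l=1}^jv_l^{1-z_l}\Big)\,(v^{s-1}f)[v_1,\dots,v_j]. \tag{2.2}$$

LEMMA 2.1. *Let $j$ units share one random effect and have values $v_1,\dots,v_j$, not necessarily distinct. Their responses equal $z$ with probability*

$$p_z=1_{(s=0)}+T_zF. \tag{2.3}$$

*Moreover, $T_{(z,0)}f+T_{(z,1)}f=T_zf$ and $\sum_zT_zf=0$ for every smooth $f$.*

The lemma is a partial fraction expansion. The rational form of the logistic likelihood has been used in related ways for panel data with fixed effects; see Davezies *et al.* (2021) and Dano (2023).

Write $v_{ij}=\exp(-x_{ij}^\top\beta)$, and abbreviate $v_{0l}$ to $v_l$ when discussing area $0$. For $z\in\{0,1\}^k$, let $B_z=P(y_0=z)$ and $B_{z,l}=E(p_{0l}1_{(y_0=z)})$. By Lemma 2.1, $B_{z,l}$ is $T_{(z,1)}F$ at $(v_1,\dots,v_k,v_l)$. The BP at $y_0=z$ is $\psi_z=A_z/B_z$, where

$$A_z=B_z\sum_{l\le k}w_lz_l+\sum_{l>k}w_lB_{z,l}\quad(r=1),\qquad A_z=\sum_lw_lB_{z,l}\quad(r=2). \tag{2.4}$$

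Also $D=Eh^2-\sum_zA_z^2/B_z$, and $Eh^2$ is a fixed linear combination of the numbers $F(v_l)$ and $E(p_{0l}p_{0l'})=(vF)[v_l,v_{l'}]$.

*Example 2.1.* If $k=1$ and the sampled unit is a failure, then

$$E(p_{02}\mid y_{01}=0)=\frac{v_1}{1-F(v_1)}\cdot\frac{F(v_1)-F(v_2)}{v_2-v_1}.$$

For $p_{01}$, the last factor becomes $-F'(v_1)$. In general, at distinct arguments, the BP involves values of $F$ when $r=1$ and also first derivatives when $r=2$.

These formulas define $p_z$, $\psi_z$ and $D$ with any smooth $f$ in place of $F$, provided the denominators do not vanish. We use a polynomial $f$, in the spirit of the method of sieves (e.g., Shen (1997)). Let $\mathcal P_d$ be the polynomials of degree at most $d$, where, for large $m$,

$$K\log m\le d\le(\log m)^2. \tag{2.5}$$

Here $K$ is a sufficiently large constant that depends only on a bound for $|x^\top\beta|$. The choice $d=\lfloor(\log m)^2\rfloor$ is always allowed. The estimator is computed from areas $1,\dots,m$ as follows.

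1. Among areas with $n_i\ge2$ and $y_{i1}\ne y_{i2}$, fit the logistic regression of $y_{i1}$ on $x_{i1}-x_{i2}$ without intercept. This gives a conditional likelihood estimator $\tilde\beta$ (Andersen (1970)).
2. Let $\tilde f\in\mathcal P_d$ minimize $\sum_i\{y_{i1}-f(\exp(-x_{i1}^\top\tilde\beta))\}^2$.
3. Starting from $(\tilde\beta,\tilde f)$, take two Newton steps for the log-likelihood $\sum_i\log p_{y_i}$ on $R^p\times\mathcal P_d$, where $y_i=(y_{ij})_{j\le n_i}$. Call the result $(\hat\beta,\hat f)$.

The EBP $\hat h$ is $\psi_{y_0}(\hat\beta,\hat f)$, truncated to $[0,1]$. Let $\hat D$ be $D(\hat\beta,\hat f)$, truncated to $[-1,1]$. Both are set to zero if any operation is undefined. The distribution $G$ is never estimated.

## 3. The information in a bounded sample

Let $\mathcal B\subset R^p$ be bounded and open, let $M>1$, and put

$$\Theta=\{(\beta,G):\ \beta\in\mathcal B,\ G((-M,M))>1/M\}.$$

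Every distribution on the real line is included for some $M$, and the EBP does not use $M$. We give $\Theta$ the product of the Euclidean and total variation topologies. The following conditions are to hold for all $\beta\in\mathcal B$, with constants $c_0,C_0>0$ and $\kappa\ge0$.

(A1) We have $n\ge2$ and $P(n_1=n)>0$. All covariates, including those of area $0$, have norm at most $C_0$. The matrix $E\{(x_{11}-x_{12})(x_{11}-x_{12})^\top\mid n_1=n\}$ is nonsingular.

(A2) There is a compact interval $\Lambda_\beta$ such that, given $n_1=j$, the vector $(x_{1l}^\top\beta)_{l\le j}$ has a density supported on $\Lambda_\beta^j$ and bounded by $C_0$. For $j=n$, the density at $\eta\in\Lambda_\beta^n$ is at least $c_0\prod_l\operatorname{dist}(\eta_l,\partial\Lambda_\beta)^\kappa$.

(A3) Each $x_{0l}^\top\beta$ lies in $\Lambda_\beta$, at distance at least $c_0$ from its endpoints.

(A4) $|x_{0j}^\top\beta-x_{0l}^\top\beta|\ge c_0$ whenever $j\le k$ and $l\ne j$.

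*Example 3.1.* Let the $x_{ij}$ be iid and independent of the sample sizes, with a density supported on a convex body and bounded there above and away from zero. The covariate conditions in (A1) and (A2) hold with $\kappa=p-1$ if $\mathcal B$ is bounded away from zero. For a given $\beta\ne0$ and almost every $X_0$ drawn from this density, (A3) and (A4) hold on a neighborhood of $\beta$.

Conditions (A1)–(A3) are assumed from now on, and (A4) only where stated. The letters $c$ and $C$ denote positive constants that do not depend on $m$, $d$ or $\theta\in\Theta$.

Let $J_\beta$ be the image of $\Lambda_\beta$ under $\eta\mapsto e^{-\eta}$, and let $J'_\beta$ be the image of the smaller interval in (A3). Choose an interval $I_\beta$ at distance at least $c$ from the complement of $J_\beta$. Choose it so that there is a smooth function $\chi$, equal to one on $J'_\beta$, whose support is at distance at least $c$ from the complement of $I_\beta$. Each derivative of $\chi$ can be bounded uniformly in $\beta$.

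A dot denotes the derivative at $(\beta,F)$ in a direction $(b,f)$. The Fisher information of one area in that direction is

$$\mathcal I(b,f)=E\sum_{z\in\{0,1\}^{n_1}}\dot p_z(b,f)^2/p_z .$$

With $\hat\varphi(\omega)=\int\varphi(v)e^{-\mathrm i\omega v}dv$, define

$$\|f\|^2=E\sum_{j=1}^{n_1}f[v_{11},\dots,v_{1j}]^2,\qquad\|\varphi\|_*^2=\int(1+|\omega|)^{n-1}|\hat\varphi(\omega)|^2d\omega .$$

The second is the Sobolev norm of order $(n-1)/2$. The two are connected by an elementary identity, whose case $j=2$ is the classical formula for the Sobolev seminorm of order $1/2$.

LEMMA 3.1. *For smooth $\varphi$ with compact support and $j\ge1$,*

$$\int_{R^j}|\varphi[v_1,\dots,v_j]|^2dv=\frac{(2\pi)^{j-2}}{(j-1)!}\int|\omega|^{j-1}|\hat\varphi(\omega)|^2d\omega. \tag{3.1}$$

LEMMA 3.2. *For smooth $f$, and smooth $\varphi$ with compact support,*

$$c(|b|^2+\|f\|^2)\le\mathcal I(b,f)\le C(|b|^2+\|f\|^2), \tag{3.2}$$

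$$\|\chi f\|_*\le C\|f\|,\qquad\|\varphi\|\le C\|\varphi\|_*. \tag{3.3}$$

These lemmas explain the thresholds. Evaluation of $f^{(r-1)}$ at a point is continuous in the Sobolev norm exactly when $(n-1)/2>r-1/2$, that is, when $n>2r$. Hall and Yatchew (2007) showed that direct data on derivatives can give parametric rates in nonparametric regression. Here the joint responses within an area supply data on a fractional derivative.

When $n\le2r$, the degree of the polynomial limits the frequencies that matter. Let $e_\omega(v)=e^{\mathrm i\omega v}$.

LEMMA 3.3. *There is a constant $C_1$ such that, for $f\in\mathcal P_d$ and every list $a$ of at most $k+1$ points of $J'_\beta$,*

$$f[a]^2\le C\,Q_d(a)\|f\|^2,\qquad Q_d(a)=1+\int_{|\omega|\le C_1d}\frac{|e_\omega[a]|^2}{(1+|\omega|)^{n-1}}\,d\omega. \tag{3.4}$$

Define

$$V_d(\theta)=\sum_{z\in\{0,1\}^k}B_z\sup_{(b,f)\in R^p\times\mathcal P_d\setminus\{0\}}\frac{\dot\psi_z(b,f)^2}{\mathcal I(b,f)},\qquad V(\theta)=\lim_{d\to\infty}V_d(\theta). \tag{3.5}$$

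The sequence $V_d$ is nondecreasing. In any basis, the supremum is the usual quadratic form $\dot\psi_z^\top\mathcal I_d^{-1}\dot\psi_z$, where $\mathcal I_d$ is the information matrix. By (2.2), (2.4), Leibniz's rule for divided differences, and Lemmas 3.2 and 3.3,

$$V_d(\theta)^{1/2}\le C\sum_{j\le k}Q_d(v_1,\dots,v_j)^{1/2}+C\sum_lw_l\,Q_d(v_1,\dots,v_k,v_l)^{1/2}. \tag{3.6}$$

The last sum is over $l>k$ if $r=1$, and over all $l$ if $r=2$.

## 4. Asymptotic behavior of the EBP when $m\to\infty$

We first give an expansion that holds on both sides of the threshold.

THEOREM 4.1. *Suppose that (A1)–(A3) and (2.5) hold. Then, uniformly in $\theta\in\Theta$ and in $X_0$,*

$$\mathrm{MSE}(\hat h)=D(\theta)+\frac{V_d(\theta)}m+O\big(m^{-3/2}(\log m)^C\big). \tag{4.1}$$

In the next three theorems, $\mathcal O$ is any nonempty open subset of $\Theta$, however small, and the infimum is over all predictors. The constants in lower bounds may depend on $\mathcal O$.

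THEOREM 4.2. *Suppose that (A1)–(A4) and (2.5) hold, and that $n\ge2r+1$. Then $0<V(\theta)\le C$ on $\Theta$, and for every $\theta\in\Theta$,*

$$\mathrm{MSE}(\hat h)=D(\theta)+V(\theta)/m+o(m^{-1}). \tag{4.2}$$

*Furthermore,*

$$\lim_{m\to\infty}m\inf_\delta\sup_{\theta\in\mathcal O}R(\delta,\theta)=\lim_{m\to\infty}m\sup_{\theta\in\mathcal O}R(\hat h,\theta)=\sup_{\theta\in\mathcal O}V(\theta). \tag{4.3}$$

Jiang and Lahiri compare the EBP with the sample proportion $\bar y_0$ through the relative savings loss $R(\hat h,\theta)/R(\bar y_0,\theta)$. As in their (6.10), the denominator is at least $B_{\mathbf 0}\psi_{\mathbf 0}^2\ge c$, where $\mathbf 0$ is the pattern with no successes. Under Theorem 4.2, the relative savings loss is therefore $O(m^{-1})$ for every $G$.

*Note.* A large population need not make $V$ large. Suppose that $r=1$, $n\ge3$ and the sampled values are separated. Formula (7.6) below gives $Q_d(v_1,\dots,v_k,v)\le C/\min_{j\le k}|v-v_j|$. Hence (3.6) bounds $V$ in terms of the average $\sum_{l>k}w_l\max_{j\le k}|v_l-v_j|^{-1/2}$, whatever the value of $N_0$.

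We next show that the threshold cannot be lowered. Let

$$S_m(a)=\sum_{1\le j\le\log m}j^a .$$

This is bounded if $a<-1$. It has order $\log\log m$ if $a=-1$, and order $(\log m)^{a+1}$ if $a>-1$.

THEOREM 4.3. *Suppose that (A1)–(A4) hold and that $2\le n\le2r$. Then*

$$\inf_\delta\sup_{\theta\in\mathcal O}R(\delta,\theta)\asymp\frac{S_m(2r-n-1)}m. \tag{4.4}$$

*The EBP with $d=\lceil K\log m\rceil$ attains this order. The lower bound holds even if $\beta$ and the law of the design are known.*

Theorems 4.2 and 4.3 concern the MSE of a given area, which is the quantity usually reported in small area estimation. Averaging over the covariates of the area can change the rate, because of the rare configurations in which several linear predictors nearly coincide.

THEOREM 4.4. *Let $r=1$, and let $X_0$ be drawn independently from a law $\lambda$. Suppose that (A1)–(A3) hold for $\lambda$-almost every $X_0$. Suppose also that, for each $\beta\in\mathcal B$, the vector $(x_{0l}^\top\beta)_{l\le N_0}$ has a density that is bounded by $C_0$ and is bounded away from zero on $I^{N_0}$ for some nondegenerate interval $I$. Then*

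$$\inf_\delta\sup_{\theta\in\mathcal O}\int R(\delta,\theta)\,d\lambda\asymp\frac{S_m(k+1-n)}m. \tag{4.5}$$

*The EBP with $d=\lceil K\log m\rceil$ attains this order.*

In particular, the averaged regret has exact order $(\log m)^2/m$ when $k=n$. It has order $m^{-1}$ if and only if $k\le n-3$.

## 5. Estimation of the MSE

The estimator $\hat D$ omits the second term in (4.1), and it has a bias of its own. We correct both with the half-sample device of Quenouille (1949). For parametric models, Jiang *et al.* (2002) make the corresponding two corrections with the delete-one jackknife.

Split areas $1,\dots,m$ into fixed groups of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. Compute $(\hat h_1,\hat D_1)$ and $(\hat h_2,\hat D_2)$ from the two groups, with the same $d$ as for the full sample. Put

$$\widehat{\mathrm{MSE}}=2\hat D-\frac{\hat D_1+\hat D_2}2+\frac{(\hat h_1-\hat h_2)^2}4. \tag{5.1}$$

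THEOREM 5.1. *Suppose that (A1)–(A3) and (2.5) hold. For both targets, uniformly in $\theta\in\Theta$ and in $X_0$,*

$$E(\widehat{\mathrm{MSE}})-\mathrm{MSE}(\hat h)=O\big(m^{-3/2}(\log m)^C\big)=o(m^{-1}).$$

Thus two observations per area suffice for second-order unbiased estimation of the MSE, although they do not suffice for a regret of order $m^{-1}$.

## 6. Discussion

With continuous unit level covariates and $n\ge3$, the conclusions of Jiang and Lahiri on the rate, the MSE expansion and the MSE estimator hold for a small area proportion under every random effect distribution. If the distribution happens to be normal, leaving it unspecified changes the constant in the term of order $m^{-1}$ but not that order. By (4.3), no distribution-free method has a smaller worst-case constant on any open set.

The results have several limits. Lemma 2.1 uses the logistic link and a scalar random effect. Independence of the effects and the design is what makes one curve $F$ common to all areas. Condition (A1) excludes covariates that are constant within areas, and (A3) excludes prediction at or beyond the edge of the design. We do not treat prediction of $\alpha_0$ itself, to which the finite formulas of Section 2 do not apply. Like other bias-corrected estimators, (5.1) can be negative. Finally, we do not know whether the predictor of Marino *et al.* (2019) attains the bound (4.3).

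## 7. Proofs

We use the following facts about divided differences (de Boor (2005)). They are symmetric in their arguments, and at distinct points

$$f[v_1,\dots,v_j]=\sum_lf(v_l)\Big/\prod_{l'\ne l}(v_l-v_{l'}).$$

They satisfy $f[v_1,\dots,v_j,a]=(f[\cdot,a])[v_1,\dots,v_j]$ and Leibniz's rule

$$(fg)[v_1,\dots,v_j]=\sum_lf[v_1,\dots,v_l]\,g[v_l,\dots,v_j].$$

With $\Sigma=\{(t_2,\dots,t_j):t_l\ge0,\ \sum t_l\le1\}$, the Hermite–Genocchi formula is

$$f[v_1,\dots,v_j]=\int_\Sigma f^{(j-1)}\Big(v_1+\sum_{l\ge2}t_l(v_l-v_1)\Big)dt. \tag{7.1}$$

Choose $a_0$ with $|x^\top\beta|\le a_0-1$ for all covariates and all $\beta\in\mathcal B$, and put $J^*=[e^{-a_0},e^{a_0}]$. The definition of $\Theta$ implies that $p_z\ge c$, $B_z\ge c$ and $c\le\psi_z\le1-c$. We often drop the subscript $\beta$ from intervals.

PROOF OF LEMMA 2.1. By (2.2),

$$T_{(z,0)}f+T_{(z,1)}f=(-1)^{j-s}\Big(\prod_{l\le j}v_l^{1-z_l}\Big)\big((v-v_{j+1})v^{s-1}f\big)[v_1,\dots,v_{j+1}]=T_zf.$$

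For one unit, $T_1f=f(v_1)=-T_0f$. Hence $\sum_zT_zf=0$ for every $j$, and it is enough to prove (2.3) for $s\ge1$.

Let $f_u(v)=u/(u+v)$. The function $\{v^{s-1}-(-u)^{s-1}\}f_u(v)$ is zero or a polynomial of degree at most $j-2$, so its divided difference vanishes. Since $f_u[v_1,\dots,v_j]=(-1)^{j-1}u/\prod_l(u+v_l)$, we obtain

$$T_zf_u=u^s\prod_l\frac{v_l^{1-z_l}}{u+v_l}.$$

This is the probability of $z$ given $u$. Now integrate with respect to $G$. □

PROOF OF LEMMA 3.1. The case $j=1$ is Plancherel's theorem. For $j\ge2$ and $a\in R^{j-1}$, (7.1) gives $e_\omega[0,a]=(\mathrm i\omega)^{j-1}\int_\Sigma e^{\mathrm i\omega t^\top a}dt$. The volume of $\Sigma$ is $1/(j-1)!$, so Plancherel's theorem in $R^{j-1}$ gives

$$\int_{R^{j-1}}|e_\omega[0,a]|^2da=\frac{(2\pi|\omega|)^{j-1}}{(j-1)!}. \tag{7.2}$$

The Fourier transform of $v\mapsto\varphi[v,v+a_2,\dots,v+a_j]$ is $\hat\varphi(\omega)e_\omega[0,a]$. Apply Plancherel's theorem in $v$, and then integrate over $a$. □

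PROOF OF LEMMA 3.2. We have $\dot p_z=b^\top\partial_\beta p_z+T_zf$, with $|\partial_\beta p_z|\le C$. Leibniz's rule gives the upper bound in (3.2).

Consider an area of size $n$, with $z=(1,0,0,\dots)$ and $z'=(0,1,0,\dots)$. By (2.2), $p_z/p_{z'}=v_{12}/v_{11}$ whatever function replaces $F$. Therefore

$$\dot p_z/p_z-\dot p_{z'}/p_{z'}=(x_{11}-x_{12})^\top b,$$

and (A1) gives $|b|^2\le C\mathcal I(b,f)$. It follows that $E\sum_z(T_zf)^2\le C\mathcal I(b,f)$. By Lemma 2.1, the sum of $T_zf$ over the patterns whose first $j$ entries are $(1,0,\dots,0)$ equals

$$(-1)^{j-1}v_{12}\cdots v_{1j}\,f[v_{11},\dots,v_{1j}].$$

Hence $\|f\|^2\le C\mathcal I(b,f)$, which proves (3.2).

The second inequality in (3.3) follows from (3.1) and the upper bound in (A2). For the first, let $\varphi=\chi f$. Take distinct points with $v_1,\dots,v_j\in I_\beta$ and $v_{j+1},\dots,v_n\notin I_\beta$. If $j=0$, the divided difference of $\varphi$ is zero. Otherwise,

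$$\varphi[v_1,\dots,v_n]=(f\tilde\chi)[v_1,\dots,v_j],\qquad\tilde\chi(v)=\chi(v)\Big/\prod_{l>j}(v-v_l).$$

The derivatives of $\tilde\chi$ of orders $0,\dots,n$ are bounded by $C\prod_{l>j}(1+|v_l|)^{-1}$, which is square integrable. Leibniz's rule, (7.1) and symmetry now give

$$\int_{R^n}\varphi[v_1,\dots,v_n]^2dv\le C\sum_{j=1}^n\int_{I_\beta^j}f[v_1,\dots,v_j]^2dv\le C\|f\|^2.$$

The last step uses the lower bound in (A2). Since also $\int\varphi^2\le C\|f\|^2$, Lemma 3.1 completes the proof. □

PROOF OF LEMMA 3.3. Let $|f|_J=\sup_J|f|$. We use two classical inequalities for $f\in\mathcal P_d$ (DeVore and Lorentz (1993), Chapter 4). Markov's inequality is $|f'|_J\le Cd^2|f|_J$. Bernstein's inequality bounds $|f|$ by $\varrho^d|f|_J$ on the ellipse with foci at the endpoints of $J$ and parameter $\varrho>1$. In particular, $|f(w)|\le e^{Cd|\operatorname{Im}w|}|f|_J$ for complex $w$ within a fixed small distance $\epsilon$ of the support of $\chi$.

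By Markov's inequality, $|f|\ge|f|_J/2$ on a subinterval of $J$ of length $cd^{-2}$. Thus (A2) gives

$$|f|_J\le Cd^{\kappa+1}\{Ef(v_{11})^2\}^{1/2}\le Cd^{\kappa+1}\|f\|. \tag{7.3}$$

For $1\le j\le d$, Cauchy's estimate on a circle of radius $\epsilon j/d$ shows that $|f^{(j)}|\le(C_1d/2)^j|f|_J$ on the support of $\chi$, for a suitable $C_1\ge1$. For $|\omega|>C_1d$ and an integer $s\ge1$, put

$$f_s=(-\mathrm i\omega)^{-s}\sum_{j=0}^d\binom{s+j-1}{j}(\mathrm i\omega)^{-j}f^{(j)}.$$

The $s$-th derivative of $f_se_{-\omega}$ is $fe_{-\omega}$, and $|f_s|\le2^s|\omega|^{-s}|f|_J$ on the support of $\chi$. Let $\varphi=\chi f$. Integration by parts and (7.3) give

$$|\hat\varphi(\omega)|\le C_s|\omega|^{-s}d^{\kappa+1}\|f\|,\qquad|\omega|>C_1d.$$

Now $f[a]=(2\pi)^{-1}\int\hat\varphi(\omega)e_\omega[a]\,d\omega$, and $|e_\omega[a]|\le(1+|\omega|)^k$ by (7.1). If $s>k+\kappa+2$, the range $|\omega|>C_1d$ contributes at most $C\|f\|$. On the remaining range, use the Cauchy–Schwarz inequality and (3.3). □

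To prove Theorems 4.1 and 5.1 we need a stochastic expansion. Call a quantity *moderate* if it is deterministically bounded by $(\log m)^C$ for large $m$. Write $Z=\tilde O(a_m)$ if, for some $C$, the probability that $|Z|>a_m(\log m)^C$ tends to zero faster than every power of $m^{-1}$. Both notions are uniform in $\theta$ and $X_0$. By Hoeffding's inequality, the mean of $m$ iid centered vectors of moderate dimension and norm is $\tilde O(m^{-1/2})$.

Least squares and Newton's method do not depend on the basis of $\mathcal P_d$. In the analysis we may therefore use an orthonormal basis of $L^2(J_\beta)$, for the true $\beta$. Let $\ell_i=\log p_{y_i}$. With derivatives taken at $(\beta,F)$ along $R^p\times\mathcal P_d$, put

$$\xi_i=\mathcal I_d^{-1}\nabla\ell_i,\qquad W_i=\nabla^2\ell_i+\mathcal I_d,\qquad Z_i=(\xi_i,W_i).$$

Since $\sum_zp_z=1$ identically, $EZ_i=0$ and $E\xi_i\xi_i^\top=\mathcal I_d^{-1}$. A bar denotes an average over areas.

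LEMMA 7.1. *The $Z_i$ are moderate. If $g$ is $D$ or one of the $\psi_z$, then $\dot g$ is moderate, and there is a nonrandom moderate bilinear form $q_g$ such that*

$$g(\hat\beta,\hat f)=g(\beta,F)+\dot g(\bar\xi)+q_g(\bar Z,\bar Z)+\tilde O(m^{-3/2}). \tag{7.4}$$

*The same expansion, with the same $q_g$, holds for each half-sample.*

PROOF OF LEMMA 7.1. Let $f_0\in\mathcal P_d$ be the Taylor polynomial of $F$ at $e^{a_0}$. Since $|F|\le1$ in the right half-plane, the error decreases geometrically in $d$ on a complex neighborhood of $J^*$. For $K$ large enough, depending only on $a_0$, each derivative of $F-f_0$ of fixed order is $O(m^{-3})$ on $J^*$. Put $\vartheta_0=(\beta,f_0)$.

By Markov's inequality, each derivative of fixed order of a basis polynomial is moderate on $J$. By Taylor's formula and Markov's inequality again, this remains true within distance $d^{-2}$ of $J$. Consider the ball $|\vartheta-\vartheta_0|\le m^{-1/4}$. It follows from (7.1) that, on this ball, all $p_z$ and $B_z$ stay above a positive constant, and the derivatives of $\ell_i$ and $g$ up to order four are moderate. These functions and derivatives at $\vartheta_0$ differ from their values at $(\beta,F)$ by $m^{-3}$ times a moderate quantity. By (3.2) and (7.3), $\mathcal I_d^{-1}$ is moderate. Hence so is $Z_i$.

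The conditional log-likelihood of Step 1, divided by $m$, is concave. Its gradient at $\beta$ is $\tilde O(m^{-1/2})$. By (A1), its Hessian is at most $-c$ times the identity on the unit ball about $\beta$, outside an event of the negligible probability allowed in $\tilde O$. Hence $\tilde\beta-\beta=\tilde O(m^{-1/2})$.

In Step 2, the empirical Gram matrix at $\tilde\beta$ differs by $\tilde O(m^{-1/2})$ from the expected Gram matrix at $\beta$. The latter has a moderate inverse by (7.3). The residual of the averaged normal equations at $f_0$ is $\tilde O(m^{-1/2})$, because $E(y_{i1}\mid x_{i1})=F(v_{i1})$. Thus $(\tilde\beta,\tilde f)-\vartheta_0=\tilde O(m^{-1/2})$.

Let $\Psi=m^{-1}\sum_i\nabla\ell_i$. Then $\Psi(\tilde\beta,\tilde f)=\tilde O(m^{-1/2})$, and $\nabla\Psi=-\mathcal I_d+\tilde O(m^{-1/4})$ uniformly on the ball. By Taylor's theorem, the first Newton step has length $\tilde O(m^{-1/2})$ and leaves $\Psi=\tilde O(m^{-1})$. The second has length $\tilde O(m^{-1})$ and leaves $\Psi=\tilde O(m^{-2})$.

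Put $\Delta=(\hat\beta,\hat f)-\vartheta_0$ and $\Gamma=E\nabla^3\ell_1$, evaluated at $(\beta,F)$. Since $\Delta=\tilde O(m^{-1/2})$, expansion of $\Psi$ about $\vartheta_0$ gives

$$\mathcal I_d\bar\xi+(\bar W-\mathcal I_d)\Delta+\tfrac12\Gamma(\Delta,\Delta)=\tilde O(m^{-3/2}).$$

Therefore $\Delta=\bar\xi+\tilde O(m^{-1})$. Substituting this back, we find

$$\Delta=\bar\xi+\mathcal I_d^{-1}\{\bar W\bar\xi+\tfrac12\Gamma(\bar\xi,\bar\xi)\}+\tilde O(m^{-3/2}).$$

A second-order expansion of $g$ yields (7.4). The argument is unchanged for a half-sample, and $q_g$ does not depend on the number of areas used. □

PROOF OF THEOREM 4.1. We have $c\le\psi_z\le1-c$ and $0\le D\le1/4$. By (7.4), the truncations and default values are used only with negligible probability. The truncated estimators and the explicit terms in (7.4) are moderate, so we may take expectations in (7.4) and in its square. Area $0$ is independent of the others, and therefore

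$$R(\hat h,\theta)=\sum_zB_zE\dot\psi_z(\bar\xi)^2+O(m^{-3/2}(\log m)^C).$$

Finally, $E\dot\psi_z(\bar\xi)^2=\dot\psi_z^\top\mathcal I_d^{-1}\dot\psi_z/m$. □

PROOF OF THEOREM 5.1. Let $m_1,m_2$ be the group sizes, and let $b_d=Eq_D(Z_1,Z_1)$, which is moderate. Take expectations as in the preceding proof. Up to errors $O(m^{-3/2}(\log m)^C)$,

$$E\hat D=D+\frac{b_d}m,\qquad E\hat D_s=D+\frac{b_d}{m_s},\qquad E(\hat h_1-\hat h_2)^2=V_d\Big(\frac1{m_1}+\frac1{m_2}\Big).$$

Since $1/m_1+1/m_2=4/m+O(m^{-3})$, the expectation of (5.1) is $D+V_d/m$ to the same accuracy. Compare this with (4.1). □

The lower bounds need perturbations of $F$ that come from actual distributions. Let $\mathcal R$ be the space of finite sums $\sum_l\gamma_lu_l/(u_l+v)$ with $u_l>0$, $\gamma_l$ real and $\sum_l\gamma_l=0$. Adding such a function to $F$ amounts to adding the mass $\gamma_l$ to $G$ at $\log u_l$. Put $\rho=2e^{a_0}$.

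LEMMA 7.2. *Let $L\ge1$ be an integer, and let $u_l=100\rho(1+l/L)$ for $1\le l\le L$. Let $g$ be entire and real on the real line, with $g(0)=0$ and $|g|\le\Omega e^{L/25}$ on $|v|=4\rho$. Then there is $f=\sum_{l\le L}\gamma_lu_l/(u_l+v)\in\mathcal R$ such that*

$$\sup_{|v|\le\rho}|f-g|\le2\Omega e^{-L},\qquad\max_l|\gamma_l|\le\Omega e^{CL}.$$

*In particular, $\mathcal R$ is dense in $C^s(J^*)$ for every $s$.*

PROOF OF LEMMA 7.2. Let $\Pi(v)=\prod_l(1+v/u_l)$, let $P$ be the Taylor polynomial of $g\Pi$ at zero of degree $L-1$, and put $f=P/\Pi$. On $|v|=4\rho$ we have $|g\Pi|\le\Omega e^{0.08L}$. On $|v|\le\rho$, Cauchy's estimates give $|g\Pi-P|\le2\Omega e^{0.08L}4^{-L}$, while $|\Pi|\ge e^{-0.02L}$. This proves the first bound.

The partial fraction coefficients of $f$ are $\gamma_l=P(-u_l)/\prod_{j\ne l}(1-u_l/u_j)$, and their sum is $f(0)=0$. Cauchy's estimates give $|P(-u_l)|\le\Omega e^{0.08L}50^L$. The denominator has modulus at least $(l-1)!(L-l)!/(2L)^{L-1}\ge e^{-CL}$. This proves the second bound.

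For the last assertion, let $L\to\infty$ with $g$ a fixed polynomial that vanishes at zero. Such polynomials are dense in $C^s(J^*)$, because $0\notin J^*$. □

We also use the multivariate van Trees inequality (Gill and Levit (1995)) in the following form. Consider $m$ iid observations from a smooth family indexed by $t$, with information matrix $\mathcal I_t$. Give the coordinates of $t$ independent squared-cosine densities on $[-m^{-1/3},m^{-1/3}]$. For a smooth real function $\psi$ and any statistic $\delta$, with expectations including the prior,

$$E\{\delta-\psi(t)\}^2\ge(E\nabla\psi)^\top\big(mE\mathcal I_t+\pi^2m^{2/3}\,\mathrm{Id}\big)^{-1}(E\nabla\psi). \tag{7.5}$$

Every predictor satisfies $R(\delta,\theta)=\sum_zB_zE(\delta_z-\psi_z)^2$, where its value $\delta_z$ at $y_0=z$ is a statistic of areas $1,\dots,m$. So (7.5) applies to each term.

PROOF OF THEOREM 4.2. When $v_1,\dots,v_k$ are distinct,

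$$e_\omega[v_1,\dots,v_k,v]=\sum_{j\le k}\frac{e_\omega[v_j,v]}{\prod_{l\le k,\,l\ne j}(v_j-v_l)},\qquad|e_\omega[v_j,v]|\le\min\Big(|\omega|,\frac2{|v-v_j|}\Big). \tag{7.6}$$

Under (A4), every list $a$ in (3.6) therefore has $|e_\omega[a]|\le C(1+|\omega|)^{r-1}$. For every $n\ge2$, this gives

$$V_d(\theta)\le C\sum_{j=1}^dj^{2r-n-1}. \tag{7.7}$$

If $n\ge2r+1$, the series converges, so $V\le C$. Theorem 4.1 then gives (4.2), and also

$$m\sup_{\mathcal O}R(\hat h,\theta)\le\sup_{\mathcal O}V+o(1).$$

For positivity, note that

$$B_{\mathbf 0}\,\dot\psi_{\mathbf 0}(0,g)=(-1)^kv_1\cdots v_k\sum_lw_l\,g[v_1,\dots,v_k,v_l]-\psi_{\mathbf 0}T_{\mathbf 0}g, \tag{7.8}$$

with the same range of $l$ as in (3.6). Under (A4), this is a linear combination of the values $g^{(s)}(v_l)$ with $s<r$. If $r=1$, the coefficient of $g(v_{k+1})$ is nonzero. If $r=2$, the coefficient of $g'(v_1)$ is nonzero. In both cases that coefficient comes only from the sum, and it does not depend on $G$. Hence $V>0$.

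It remains to prove the lower bound in (4.3). Fix $\theta\in\mathcal O$ and a degree $d_0$. For each $z$, let $(b_z,f_z)$ attain the supremum in the definition of $V_{d_0}(\theta)$. By Lemma 7.2, choose $f_z^*\in\mathcal R$ close to $f_z$ in $C^{n+k}(J^*)$. These functions involve finitely many points $u_l$. Let $G_\epsilon=(1-\epsilon)G+\epsilon U$, where $U$ is uniform on the points $\log u_l$, and let $F_\epsilon$ be its success curve. For small $\epsilon>0$, $(\beta,G_\epsilon)\in\mathcal O$.

Let $t$ give linear coordinates on the span of the pairs $(b_z,f_z^*)$. For small $t$, the corresponding perturbation of $(\beta,F_\epsilon)$ comes from a point of $\mathcal O$, because $G_\epsilon$ has positive mass at every $\log u_l$. This smooth submodel has a positive definite information matrix by (3.2). Apply (7.5) to each $z$, and use continuity at $t=0$. We obtain

$$\liminf_{m\to\infty}\,m\inf_\delta\sup_{\mathcal O}R(\delta,\cdot)\ge\sum_zB_z\frac{\dot\psi_z(b_z,f_z^*)^2}{\mathcal I(b_z,f_z^*)},$$

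with the right side evaluated at $(\beta,G_\epsilon)$. Let $\epsilon\to0$, and then let $f_z^*\to f_z$. The right side tends to $V_{d_0}(\theta)$. Take the supremum over $d_0$ and $\theta\in\mathcal O$. □

To prove Theorems 4.3 and 4.4 we use a submodel of growing dimension. Let $\tau=e^{-a_0}$ and $g_j(v)=ve^{\mathrm ij\tau v}$. Extend $\dot\psi_{\mathbf 0}(0,\cdot)$ linearly to complex functions.

LEMMA 7.3. *Let $\lambda$ be any law of $X_0$ under which (A1)–(A3) hold, possibly a point mass. There are $\zeta>0$ and points $\theta_m=(\beta,G_m)\in\mathcal O$, with $\beta$ fixed, such that for $q=\lfloor\zeta\log m\rfloor$,*

$$m\inf_\delta\sup_{\mathcal O}\int R(\delta,\cdot)\,d\lambda\ge c\sum_{j=1}^qj^{1-n}\int|\dot\psi_{\mathbf 0}(0,g_j)|^2d\lambda-o(1). \tag{7.9}$$

*The derivatives are taken at $\theta_m$. The bound holds even if $\beta$ and the law of the design are known.*

PROOF OF LEMMA 7.3. Put $L=200q$. For $j\le q$, the functions $g_{j1}=v\cos(j\tau v)$ and $g_{j2}=v\sin(j\tau v)$ satisfy the conditions of Lemma 7.2 with $\Omega=4\rho$. Let $f_{js}\in\mathcal R$ be their approximations. Choose $\zeta$ so small that all their coefficients are at most $m^{1/4}$ for large $m$. Each derivative of $f_{js}-g_{js}$ of fixed order is $O(m^{-c})$ on $J^*$.

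Fix $(\beta,G)\in\mathcal O$ and a small $\epsilon>0$. Let $G_m=(1-\epsilon)G+\epsilon U$, with $U$ uniform on the $L$ points $\log u_l$, and let $F_m$ be its success curve. Consider

$$F_m+\sum_{j\le q}\sum_{s=1,2}t_{js}f_{js},\qquad|t_{js}|\le m^{-1/3}.$$

Each of the $L$ masses changes by at most $2qm^{-1/12}=o(1/L)$. For large $m$, all these curves therefore come from points of $\mathcal O$.

We next bound the information. Let $\chi_1$ be smooth, of compact support and equal to $v$ on $J^*$. For $T=\sum_{0<|j|\le q}a_je_{j\tau}$, the Fourier transform of $\chi_1T$ is $\sum_ja_j\hat\chi_1(\omega-j\tau)$. The function $\hat\chi_1$ decreases rapidly, so the Cauchy–Schwarz inequality gives

$$\|\chi_1T\|_*^2\le C\sum_j|a_j|^2\int(1+|\omega|)^{n-1}|\hat\chi_1(\omega-j\tau)|\,d\omega\le C\sum_j|j|^{n-1}|a_j|^2.$$

Combine this with (3.2), (3.3) and the bound on $f_{js}-g_{js}$. It follows that $\mathcal I_t\le C\operatorname{diag}(j^{n-1})$ throughout the submodel. The matrix inverted in (7.5) is thus at most $Cm\operatorname{diag}(j^{n-1})$.

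Finally, $A_{\mathbf 0}$ and $B_{\mathbf 0}$ are affine in $t$ with moderate slopes, by (7.1), and $B_{\mathbf 0}\ge c$. Hence

$$\partial\psi_{\mathbf 0}/\partial t_{js}=\dot\psi_{\mathbf 0}(0,g_{js})+O(m^{-c}),$$

uniformly in $t$ and $X_0$. Apply (7.5) to the term $z=\mathbf 0$ for each $X_0$, and integrate with respect to $\lambda$. □

PROOF OF THEOREM 4.3. The upper bound follows from (4.1) and (7.7).

For the lower bound, apply Lemma 7.3 with $\lambda$ a point mass. By (7.8),

$$|\dot\psi_{\mathbf 0}(0,g_j)|^2=j^{2r-2}\Big|\sum_a\mu_ae^{\mathrm ij\tau a}\Big|^2+O(j^{2r-3}).$$

Here $a$ runs over the distinct values among $v_1,\dots,v_{N_0}$, which do not depend on $m$. The coefficients $\mu_a$ are bounded. By the observation following (7.8), one of them is bounded away from zero.

Put $\nu=2r-n-1$, so that $\nu\ge-1$, and expand the square in (7.9). The diagonal terms contribute at least $c\sum_{j\le q}j^\nu$. For $a\ne a'$ we have $0<\tau|a-a'|\le1$, so the partial sums of $e^{\mathrm ij\tau(a-a')}$ are bounded. By summation by parts, the cross terms contribute $O(1+q^\nu)$. The remainders contribute $O(\sum_{j\le q}j^{\nu-1})$. Both are $o(\sum_{j\le q}j^\nu)$. Since $\sum_{j\le q}j^\nu\asymp S_m(\nu)$, (4.4) follows. □

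PROOF OF THEOREM 4.4. For a list $a$ of $j\le k+1$ different units, (7.2) and the bound on the density give

$$\int|e_\omega[a]|^2d\lambda\le C|\omega|^{j-1}\le C(1+|\omega|)^k.$$

By (3.6), $\int V_d\,d\lambda\le C\sum_{j\le d}j^{k+1-n}$. The remainder in (4.1) is uniform in $X_0$, so the upper bound follows.

For the lower bound, let $\beta$ be as in Lemma 7.3. Choose an interval $I'$ such that the density of $(v_1,\dots,v_{N_0})$ is bounded below on $(I')^{N_0}$. Consider the event that $v_1,\dots,v_{k+1}$ lie in the left third of $I'$ and within $\epsilon/j$ of each other, while the remaining values lie in the right third. For a fixed small $\epsilon$, it has probability at least $cj^{-k}$.

We have $g_j^{(k)}(v)=(\mathrm ij\tau)^kve^{\mathrm ij\tau v}\{1+O(1/j)\}$. On this event, (7.1) therefore gives $|g_j[v_1,\dots,v_{k+1}]|\ge cj^k$ for large $j$. For $l>k+1$, the $(k-1)$-th derivative of $g_j[\cdot,v_l]$ is $O(j^{k-1})$ on the left third, so that $g_j[v_1,\dots,v_k,v_l]=O(j^{k-1})$. Also $T_{\mathbf 0}g_j=O(j^{k-1})$.

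By (7.8), there is a $j_0$, not depending on $m$, such that

$$\int|\dot\psi_{\mathbf 0}(0,g_j)|^2d\lambda\ge cj^{2k}j^{-k}=cj^k,\qquad j\ge j_0.$$

The right side of (7.9) is thus at least $c\sum_{j_0\le j\le q}j^{k+1-n}-o(1)$, which has the order of $S_m(k+1-n)$. □
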